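# Domain Adaptation When k Landmarks Shift Arbitrarily: Minimax Risk within a Factor of Two and a Computational Threshold at the Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary domain adaptation without target labels, when each example is represented by its similarities to $N$ landmarks. We assume that an unknown set of at most $k$ landmarks behaves arbitrarily on the target, while the joint law of the label and the other similarities is unchanged. For every source distribution, the minimax target risk lies between one and two times the source Bayes risk after the worst deletion of $2k$ landmarks. We give an algorithm whose target error is at most the optimal $\ell_1$-regularized source hinge loss after such a deletion. Its sample size is logarithmic in $N$, but its time is exponential in $1/\lambda^2$, where $\lambda$ is the regularization parameter. We then locate the limit of tractability. Suppose that, after any $2k$ deletions, a linear combination of polynomially bounded norm approximates the source label in $L_p$. For $p\ge2$, adaptation takes polynomial time. For $1\le p<2$, and also for the hinge loss, no polynomial-time learner can guarantee accuracy $0.51$ unless NP has randomized quasi-polynomial algorithms. This remains true when $2k$ is replaced by any constant multiple of $k$.

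## I. INTRODUCTION

A classifier is often used on data that differ from its training data. In unsupervised domain adaptation (DA), the learner receives labeled examples from a source domain and unlabeled examples from a target domain, and it must predict on the target. The classical bound [2] suggests looking for a representation in which the source error is low and the two marginals are close. The bound also contains the best joint error on both domains, which depends on the missing labels. Because of this term, aligning the marginals can fail completely [3], [4].

Morvant, Habrard and Ayache [1] search for such a representation in the framework of good similarity functions [5], where the features are similarities to landmarks. They select landmarks that appear to transfer, and they monitor the joint error by reverse validation. Their guarantee still contains the joint error. This leaves a basic question. If some landmarks transfer and others do not, when can the target be classified without its labels, and at what computational cost?

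Earlier work approaches the question from several sides. Some methods select stable features or locate shifted ones [6], [7]. Chen et al. [8] identify importance weights in a different model of sparse shift, under a linear independence condition. Learners that may abstain handle arbitrary shifts [9], but they may reject the whole target when the supports are disjoint. Classifiers can also be trained to resist deleted or corrupted features without using target data [10], [11].

In this article, we answer the question when at most $k$ landmarks change arbitrarily and the others keep their joint law with the label. We assume no overlap of supports, no independence between landmarks and no parametric model. Our results are the following.

- Shifting $k$ unknown landmarks costs as much as deleting $2k$ known ones, up to a factor of two in the risk (Theorem 1). Unlabeled target data are essential for this (Proposition 1).
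- A count that needs no target label bounds the target error (Theorem 2). It leads to an algorithm with a hinge loss guarantee that contains neither a divergence nor a joint error (Theorem 3).
- If the label survives deletions in the square loss, adaptation takes polynomial time (Theorem 4). If it survives only in $L_p$ with $p<2$, or in the hinge loss, adaptation is intractable unless $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log n)})$ (Theorem 5).

The last result is the main technical contribution. It holds for improper learners under a worst-case assumption, although the same instances are easily learned by linear programming once the shifted landmarks are known. To our knowledge, neither the characterization nor the threshold was known.

Several ingredients are classical. The exchange of one error for two erasures comes from coding theory, and statistical consistency checks have been used against Byzantine sensors [12]. Theorem 2 builds on Chow's theorem [13] and on the use of label correlations with unlabeled data by Balsubramani and Freund [14]. The update in Theorem 3 is the Chow reconstruction step of De et al. [15]. Discarding both parties to a dispute, as in Theorem 4, is known as player elimination [16]. The tools behind Theorem 5 are credited in Section VI.

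Sections II and III fix the notation for DA and for similarity functions. Section IV presents the model and its statistical analysis, Section V the algorithms, and Section VI the hardness result. The proofs are in the Appendix.

## II. DOMAIN ADAPTATION

The source $P_S$ and the target $P_T$ are distributions of pairs $(x,y)$ with $y\in\{-1,+1\}$. Their marginals on $x$ are $D_S$ and $D_T$. The learner receives a labeled sample $LS$ of size $m_S$ from $P_S$ and an unlabeled sample $TS$ of size $m_T$ from $D_T$. All draws are independent. We write $\mathbb E_S,\mathbb E_T$ for expectations and $\hat{\mathbb E}_S,\hat{\mathbb E}_T$ for sample averages.

A classifier is a measurable function $h$ with values in $[-1,1]$. It predicts $+1$ with probability $(1+h(x))/2$, so that
$$\mathrm{err}_T(h)=\tfrac12\,\mathbb E_T[1-y\,h(x)].$$
The deterministic classifier $\mathrm{sign}(h)$ has at most twice this error.

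For a class $\mathcal H$ of binary classifiers and $h\in\mathcal H$, Ben-David et al. [2] prove
$$\mathrm{err}_T(h)\le \mathrm{err}_S(h)+\tfrac12 d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+\nu. \tag{1}$$
Here $d_{\mathcal H\Delta\mathcal H}$ is a divergence between the marginals, and $\nu$ is the least sum of source and target errors in $\mathcal H$. Our bounds replace the right-hand side of (1) by quantities defined on the source.

## III. LEARNING WITH GOOD SIMILARITY FUNCTIONS

A similarity is a function $K$ of two examples with values in $[-1,1]$. It need not be symmetric or positive semi-definite. Given landmarks $x'_1,\dots,x'_N$, we identify an example with its vector of similarities $x_j=K(x,x'_j)$. Since $K$ is unrestricted, any distribution on $[-1,1]^N$ can arise.

For $\alpha\in\mathbb R^N$, let $g_\alpha(x)=\sum_j\alpha_jx_j$. Balcan et al. [5] show that a similarity that is good in the hinge loss at margin $\gamma$ yields, with enough random landmarks, a vector with $\|\alpha\|_1\le1/\gamma$ and small hinge loss. A classifier is then learned by a linear program, the empirical version of
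$$\min_\alpha\ \mathbb E_S[1-y\,g_\alpha(x)]_++\lambda\|\alpha\|_1. \tag{2}$$

We measure how much of this quality remains when landmarks are deleted. For $A\subseteq\{1,\dots,N\}$, let $x_{-A}$ denote the coordinates outside $A$.

**Definition 1.** The *deletion profiles* of the source are
$$e(r)=\max_{|A|\le r}\ \min_f\ P_S\big(f(x_{-A})\ne y\big),$$
$$F_\lambda(r)=\max_{|A|\le r}\ \min_{\alpha_A=0}\ \Big(\mathbb E_S[1-y\,g_\alpha]_++\lambda\|\alpha\|_1\Big),$$
$$L_p(r,\Lambda)=\max_{|A|\le r}\ \min_{\alpha_A=0,\ \|\alpha\|_1\le\Lambda}\ \mathbb E_S|y-g_\alpha|^p.$$

In each profile, the predictor is retrained after the deletion. For instance, if hinge loss $\epsilon$ remains attainable with $\|\alpha\|_1\le 1/\gamma$ after any $r$ deletions, then $F_{\epsilon\gamma}(r)\le2\epsilon$.

## IV. DOMAIN ADAPTATION WITH SHIFTED LANDMARKS

### A. The Shift Model

**Definition 2.** The target is a *$k$-shift* of the source if there is a set $B$ with $|B|\le k$ such that $(x_{-B},y)$ has the same law under $P_S$ and $P_T$.

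The set $B$ is unknown. On the target, $x_B$ may depend in any way on the label and on the other coordinates. The model does not cover transformations that affect all the landmarks, such as the rotations in the experiments of [1].

Aligning the marginals is unsafe even for $k=1$. Let $y$ be uniform and let $x_j=y$ for every $j$, except that $x_1=-y$ on the target. In the space made of the first landmark alone, the marginals coincide and $h=x_1$ has no source error. Reverse validation in that space also reports no error. Yet $\mathrm{err}_T(h)=1$. The evidence against $h$ lies in the landmarks that were left out.

### B. Minimax Risk

An *adaptation rule* knows $P_S$, $D_T$ and $k$, and returns a classifier. Let $\mathcal M_k(P_S)$ be the infimum, over all rules, of the worst target error over all $k$-shifts of $P_S$.

**Theorem 1.** *For every source distribution and every $k$,*
$$e(2k)\le\mathcal M_k(P_S)\le2\,e(2k).$$

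*Proof:* See Appendix A.

The number $2k$ cannot be lowered, here or in the algorithms below. If the source consists of $2k$ copies of a uniform label, one surviving landmark predicts perfectly, but $\mathcal M_k\ge1/2$.

The next result shows what the unlabeled data contribute.

**Proposition 1.** *For all integers $1\le s\le N$, there is a source with $L_2(N/2,\,N/s)\le2/s$ on which every classifier chosen without target data has error at least $1/2-\exp(-s/3)$ under some $2s$-shift.*

*Proof:* See Appendix A.

Take $s$ to be a large constant. Without target data, a constant number of shifted landmarks defeats every classifier. With target data, Theorem 4 below tolerates $N/4$ of them in polynomial time.

### C. Validation without Target Labels

A landmark outside $B$ has the same correlation with the label in both domains. We therefore label the target with $h$ and compare these correlations on all the landmarks, including those that $h$ does not use. Fix $\lambda\in(0,1]$ and set
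$$r_j(h)=\hat{\mathbb E}_S[y\,x_j]-\hat{\mathbb E}_T[h(x)\,x_j],\qquad C(h)=\{j:|r_j(h)|>3\lambda/2\}.$$
We say that the landmarks in $C(h)$ are *flagged*.

**Theorem 2.** *Let the target be a $k$-shift, and let $\mathcal H$ be a finite set of classifiers chosen independently of $TS$. Suppose that*
$$m_S\ge\frac{32}{\lambda^2}\ln\frac{4N}{\delta},\qquad m_T\ge\frac{32}{\lambda^2}\ln\frac{4N|\mathcal H|}{\delta}. \tag{3}$$
*Then, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathrm{err}_T(h)\le F_\lambda\big(k+|C(h)|\big).$$

*Proof:* See Appendix B.

The candidates need not be linear. Since $F_\lambda$ is nondecreasing, the candidate with the fewest flags has the best bound. It can be selected without knowing $k$ or computing $F_\lambda$. The criterion is one-sided, as an accurate classifier may have many flags. The next section constructs a classifier that has few.

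## V. TWO WAYS TO SELECT THE LANDMARKS

### A. An Iterative Procedure for the Hinge Loss

If many more than $k$ landmarks are flagged, most of them lie outside $B$. A random flagged landmark is then likely to give a correction that is valid on the target. Let $\tau=\lfloor1/\lambda^2\rfloor$, and let $\mathrm{clip}$ denote the projection onto $[-1,1]$.

**Algorithm 1** (input: $LS$, $TS$, $\lambda$ and an integer $\ell$).

1. Start a run with $g=0$.
2. Let $h=\mathrm{clip}(g)$. If $|C(h)|\le\ell$, return $h$.
3. If this run has already made $\tau$ updates, go to step 1.
4. Draw $j$ uniformly from $C(h)$, add $\lambda\,\mathrm{sign}(r_j(h))\,x_j$ to $g$, and go to step 2.

**Theorem 3.** *Let the target be a $k$-shift, let $\ell\ge k$, and assume (3) with $|\mathcal H|=(2N+1)^\tau$. With probability at least $1-\delta$ over the samples, Algorithm 1 makes at most*
$$\Big(\frac{\ell+1}{\ell+1-k}\Big)^{\tau}$$
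*runs in expectation. It returns a classifier that uses at most $\tau$ landmarks and satisfies $\mathrm{err}_T(h)\le F_\lambda(k+\ell)$.*

*Proof:* See Appendix C.

The choice $\ell=k$ gives error $F_\lambda(2k)$ in $(k+1)^\tau$ expected runs. The choice $\ell=2k$ gives error $F_\lambda(3k)$ in $2^\tau$ expected runs. The sample sizes do not depend on $k$.

### B. A Matching Procedure for the Square Loss

For the square loss, it is enough to compare pairs of landmarks. Let
$$\eta=\sqrt{2\ln(6N^2/\delta)/\min(m_S,m_T)}.$$

**Algorithm 2** (input: $LS$, $TS$, $\delta$ and $\Lambda\ge1$).

1. Let $R=\{1,\dots,N\}$.
2. While there are $i,j\in R$, possibly equal, with $|\hat{\mathbb E}_S[x_ix_j]-\hat{\mathbb E}_T[x_ix_j]|>2\eta$, remove $i$ and $j$ from $R$.
3. Minimize $\hat{\mathbb E}_S(y-g_\alpha)^2$ over the vectors $\alpha$ supported in $R$ with $\|\alpha\|_1\le\Lambda$. Return $h=\mathrm{sign}(g_\alpha)$.

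**Theorem 4.** *Algorithm 2 runs in polynomial time and does not need to know $k$. If the target is a $k$-shift, then with probability at least $1-\delta$,*
$$\mathrm{err}_T(h)\le4\,L_2(2k,\Lambda)+30\,\eta\,\Lambda^2.$$

*Proof:* See Appendix D.

Thus, if $L_2(2k,\Lambda)\le\epsilon$, then $O(\Lambda^4\epsilon^{-2}\log(N/\delta))$ examples give target error at most $5\epsilon$. Since $L_2\le L_p^{2/p}$, the result extends to every $p\ge2$.

## VI. HARDNESS BELOW THE SQUARE LOSS

The hinge loss is convex, so one might expect Theorem 3 to have a polynomial-time version as well. We show that the exponent two in Theorem 4 cannot be lowered at all.

A *learner* receives $N$, $k$, $\Lambda$, access to labeled source examples and unlabeled target examples, and a test point from the target. It outputs a label for that point. No form is imposed on its hypothesis. The coordinates in our instances are rationals of $O(\log(N\Lambda))$ bits.

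**Theorem 5.** *Fix $p\in[1,2)$, $\rho\ge2$ and $\epsilon>0$. Suppose that a randomized learner runs in time polynomial in $N$ and $\Lambda$, and is correct with probability at least $0.51$ whenever the target is a $k$-shift and $L_p(\rho k,\Lambda)\le\epsilon$. Then $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log n)})$.*

*Proof:* See Appendix E.

Since $[1-yg]_+\le|y-g|$, the theorem also holds with the hinge loss in place of $|y-g|^p$.

The reduction encodes two scores, which mostly agree on the source and are mostly opposite on the target. One score survives every deletion of $\rho k$ landmarks, while the other can be hidden by deleting $k$. Deciding which is which amounts to finding a bit of a satisfying assignment. This part uses the PCP theorem [17], gap amplification by composition as in [18], and an "exactly one of two" promise as in [19].

The main difficulty is that the two laws must agree outside $B$, although the reduction cannot compute $B$. We correct the discrepancy with rare examples, using one algebraic identity that is valid for every possible solution. Rare examples that match moments are familiar from lower bounds for margin classifiers [20]. Ours have total mass $O(H^{-2})$ and scores $O(H)$, for a parameter $H$. They cost $O(H^{p-2})$ in the loss, which explains the threshold at $p=2$.

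## VII. CONCLUSION

When at most $k$ landmarks shift, the feasibility of adaptation is decided by the source alone: the label must survive the deletion of $2k$ landmarks. The way in which it survives decides the computational cost. Approximation in the square loss gives a polynomial-time algorithm. Under a standard complexity assumption, no smaller exponent does.

We have not determined the best constant in the upper bound of Theorem 1. Theorem 5 also needs $\epsilon>0$, so the complexity is open for sources that remain exactly separable with a margin.

## APPENDIX

### A. Proofs of Theorem 1 and Proposition 1

*Upper bound.* Given $D_T$, choose any $k$-shift $P'$ with marginal $D_T$, and return $h(x)=\mathbb E_{P'}[y\mid x]$. Let $B'$ and $B$ be the shifted sets of $P'$ and of the true target. Let $f$ be the source Bayes classifier based on $x_{-(B\cup B')}$.

The classifier $f$ has the same error under $P_S$, $P_T$ and $P'$, and this error is at most $e(2k)$. The pair formed by $x$ and the random prediction of $h$ has law $P'$. So this prediction differs from $f$ with probability at most $e(2k)$. The triangle inequality gives $\mathrm{err}_T(h)\le2e(2k)$.

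*Lower bound.* Let $A$ attain $e(2k)$, and partition it into sets $B$ and $B'$ of size at most $k$. Draw $x_{-A}$ from the source, and let $\pi=P_S(y=1\mid x_{-A})$. Draw two labels $y,y'$, each equal to $1$ with probability $\pi$, coupled so that they differ with probability $2\min(\pi,1-\pi)$. Then draw $x_{B'}$ from its source law given $(x_{-A},y)$, and $x_B$ from its source law given $(x_{-A},y')$.

The law of $(x,y)$ is a $k$-shift with set $B$, and the law of $(x,y')$ is a $k$-shift with set $B'$. They have the same marginal, so a rule returns the same classifier for both. Its two errors sum to at least $\Pr(y\ne y')=2e(2k)$. ∎

*Proposition 1.* Let $\beta=s/N$ and let $y$ be uniform. Independently for each $j$, let $x_j=y$ with probability $\beta$, and $x_j=0$ otherwise. If $N'\ge N/2$ landmarks remain, give each the weight $1/(\beta N')$. The norm is $N/s$ and the square loss is $(1-\beta)/(\beta N')\le2/s$.

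Now put each $j$ in $B$ independently with probability $\beta/(1+\beta)$, and set $x_j=-y$ on $B$. After averaging over $B$, the coordinates are independent given $y$, and each equals $y$ or $-y$ with the same probability. Hence $x$ is independent of $y$, and every fixed classifier has average error $1/2$. By Chernoff's bound, $\Pr(|B|>2s)\le\exp(-s/3)$, and the claim follows. ∎

### B. Proof of Theorem 2

By Hoeffding's inequality and (3), with probability at least $1-\delta$ all the averages $\hat{\mathbb E}_S[yx_j]$ and $\hat{\mathbb E}_T[hx_j]$ are within $\lambda/4$ of their means. For $j\notin B$, we have $\mathbb E_S[yx_j]=\mathbb E_T[yx_j]$. Therefore
$$\big|r_j(h)-\mathbb E_T[(y-h)x_j]\big|\le\lambda/2\qquad(j\notin B,\ h\in\mathcal H). \tag{4}$$

Let $\alpha$ vanish on $B\cup C(h)$. Multiply the inequality $1\le yg_\alpha+[1-yg_\alpha]_+$ by $(1-yh)/2\in[0,1]$. This gives
$$\tfrac12(1-yh)\le\tfrac12(y-h)g_\alpha+[1-yg_\alpha]_+.$$
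By (4), $|\mathbb E_T[(y-h)x_j]|\le2\lambda$ on the support of $\alpha$. Since $\alpha_B=0$, the hinge loss of $g_\alpha$ is the same in both domains. Taking target expectations,
$$\mathrm{err}_T(h)\le\lambda\|\alpha\|_1+\mathbb E_S[1-yg_\alpha]_+.$$
It remains to minimize over $\alpha$ and to use $|B\cup C(h)|\le k+|C(h)|$. ∎

### C. Proof of Theorem 3

Let $\mathcal H$ consist of the clipped sums of at most $\tau$ terms $\pm\lambda x_j$. It has at most $(2N+1)^\tau$ elements. We work on the event (4), on which the error bound follows from Appendix B.

Let $\psi(u)=(u^2+1)/2$ for $|u|\le1$, and $\psi(u)=|u|$ otherwise. Its derivative is $\mathrm{clip}$, which is 1-Lipschitz. The potential $\Psi(g)=\mathbb E_T[\psi(g)-yg]$ is nonnegative, and $\Psi(0)=1/2$.

Suppose that $j\in C(h)\setminus B$, and let $a=\mathrm{sign}(r_j(h))$. By (4), $a\,\mathbb E_T[(y-h)x_j]>\lambda$. Hence
$$\Psi(g+\lambda a x_j)\le\Psi(g)-\lambda a\,\mathbb E_T[(y-h)x_j]+\lambda^2/2<\Psi(g)-\lambda^2/2.$$
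Starting from $g=0$, there cannot be $\tau+1$ such updates in a row. Another one is always available while $|C(h)|>\ell\ge k$. So a run that never draws a landmark of $B$ must return.

Given the past, each draw avoids $B$ with probability at least $1-k/(\ell+1)$. Each run therefore returns with probability at least $(1-k/(\ell+1))^\tau$. ∎

### D. Proof of Theorem 4

Step 2 examines $O(N^2)$ pairs and step 3 is a convex quadratic program, so the time is polynomial.

With probability at least $1-\delta$, all the averages $\hat{\mathbb E}_S[x_ix_j]$, $\hat{\mathbb E}_S[yx_j]$ and $\hat{\mathbb E}_T[x_ix_j]$ are within $\eta$ of their means. On this event, each removal in step 2 contains a landmark of $B$. At most $k$ landmarks outside $B$ are therefore removed. So there is a vector $\alpha^*$ supported in $R\setminus B$, with $\|\alpha^*\|_1\le\Lambda$, such that $g^*=g_{\alpha^*}$ satisfies
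$$\mathbb E_T(y-g^*)^2=\mathbb E_S(y-g^*)^2\le\epsilon:=L_2(2k,\Lambda).$$

Let $g$ be the solution of step 3. It is the empirical projection of $y$ onto a convex set that contains $g^*$. Hence
$$\hat{\mathbb E}_S(g-g^*)^2\le\hat{\mathbb E}_S(y-g^*)^2\le\epsilon+3\eta\Lambda^2.$$
For $i,j\in R$, we have $|\mathbb E_T[x_ix_j]-\hat{\mathbb E}_S[x_ix_j]|\le3\eta$. The coefficients of $g-g^*$ have $\ell_1$ norm at most $2\Lambda$, so $\mathbb E_T(g-g^*)^2\le\epsilon+15\eta\Lambda^2$. Finally,
$$\mathrm{err}_T(h)\le\mathbb E_T(y-g)^2\le2\epsilon+2(\epsilon+15\eta\Lambda^2).\qquad∎$$

### E. Proof of Theorem 5

We use two published results.

*The PCP theorem* [17], with its standard polynomial-time construction of proofs. For some $\delta_0>0$, a circuit can be transformed in polynomial time into a 3-CNF formula with $M$ clauses, with the following properties. A satisfying assignment of the circuit is converted in polynomial time into one of the formula. If the circuit is unsatisfiable, every assignment violates at least $5\delta_0M$ clauses. By repeating clauses and halving $\delta_0$, we may give the same $M$ to all the formulas of a family.

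*The Valiant–Vazirani theorem* [21]. A randomized polynomial-time procedure adds constraints to a satisfiable circuit of size $n$ so that, with probability $\Omega(1/n)$, exactly one satisfying assignment remains.

Consider a circuit $\varphi$ of size $n$ with a unique satisfying assignment $w$. It is enough to compute the bit $b=w_1$ with probability $0.505$ in time $n^{O(\log n)}$. Indeed, the same procedure applies to every bit, majority votes then recover $w$, and $w$ can be checked.

Let the learner run in time $(N\Lambda)^c$ with $c$ an integer, and set $t=3c+2$.

#### 1) An encoder

**Lemma 1.** *From a circuit of size $n$ whose formula has $M$ clauses, and an integer $q\ge1$, one can build in time $n^{O(q)}$ an integer linear map $\mathrm{Enc}(\theta;u)=\theta v+Gu$ with the following properties. We call $\theta$ its input and the coordinates of $u$ its masks.*

*(a) From a satisfying assignment, one computes in time $n^{O(q)}$ an integer vector $z$ with $\|z\|_\infty\le2^q$ such that $v-Gz$ has $(5M)^q$ nonzero entries.*

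*(b) If the circuit is unsatisfiable and fewer than $(1+\delta_0)^q(5M)^q$ coordinates are deleted, then a linear combination of the remaining coordinates, of $\ell_1$ norm at most $4^q$, equals $\theta$ for all $\theta$ and $u$.*

*Proof:* Let $q=1$, and write each literal as $z_i$ or $1-z_i$. For each clause, write nine equations: the sum of its literals equals $1$, $2$ and $3$, and each literal equals $0$ and $1$. Call the whole system $Gz=v$. A satisfying assignment violates exactly five equations per clause, each by at most $2$. This proves (a).

For (b), it suffices to find at most four surviving equations with a signed sum of the form $0=$ a nonzero integer. Dividing this sum by the integer gives the combination. Such a sum exists if two surviving equations give different values to one variable, or to the sum of one clause.

Otherwise, every clause has lost at least five equations, and the surviving literal equations extend to a Boolean assignment. This assignment violates at least $5\delta_0M$ clauses. Fewer than $5M+5\delta_0M$ equations were deleted, so some violated clause has lost exactly five. Its four surviving equations say that each literal is $0$ and that their sum is not.

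For $q>1$, apply the encoder of level $q-1$, with fresh masks, to each coordinate of the encoder of level $1$. For (a), use $z^{(1)}$ in the outer encoder, and $(v^{(1)}-G^{(1)}z^{(1)})_i\,z^{(q-1)}$ in block $i$. The residual is the tensor product of the two residuals. For (b), fewer than $(1+\delta_0)5M$ blocks reach the deletion threshold of level $q-1$. Decode the other blocks, and then decode the outer encoder. ∎

#### 2) The landmarks

Choose a constant $q_0$ with $(1+\delta_0)^{q_0}>2\rho$. For $a\in\{0,1\}$, let $\mathrm{Enc}_a$ be the encoder of level $q_0$ for the circuit "$\varphi(w)=1$ and $w_1=a$". Give both formulas $M_0$ clauses, and let $k_0=(5M_0)^{q_0}$. Then $\mathrm{Enc}_b$ satisfies (a), with a vector $z$ computed from $w$, and $\mathrm{Enc}_{1-b}$ satisfies (b).

Let $I_a$ be the set of pairs $(r,m)$, where $r$ indexes a mask of $\mathrm{Enc}_a$ and $m$ is an integer with $0<|m|\le2^{q_0}$. Let $I$ be the disjoint union of $I_0$ and $I_1$. We describe $z$ by a vector $s\in\{0,1\}^I$: set $s_{(r,m)}=1$ exactly when $(r,m)\in I_b$ and $z_r=m$. This vector is a polynomial-time function $s(w)$ of the assignment.

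Choose $q_1=O(\log n)$ with $(1+\delta_0)^{q_1}>2\rho|I|$. For $i\in I$ and $a\in\{0,1\}$, let $\mathrm{Enc}_{i,a}$ be the encoder of level $q_1$ for "$\varphi(w)=1$ and $s_i(w)\ne a$". Give these formulas $M_1$ clauses, and let $k_1=(5M_1)^{q_1}$. Since $w$ is unique, $\mathrm{Enc}_{i,s_i}$ satisfies (b) and $\mathrm{Enc}_{i,1-s_i}$ satisfies (a).

A *latent vector* consists of integers $\theta_0,\theta_1$, integers $\xi_i$ for $i\in I$, and integer masks. The masks are those of all the encoders, together with one extra mask $u_i$ for each $i\in I$. Up to a scaling fixed below, an example consists of the coordinates of

- $\mathrm{Enc}_a\big(\theta_a+\sum_{i\in I}u_i\big)$ for $a\in\{0,1\}$, each coordinate repeated $|I|k_1$ times;
- $\mathrm{Enc}_{i,a}(a\xi_i-u_i)$ for $i\in I$ and $a\in\{0,1\}$, each coordinate repeated $k_0$ times.

This linear map $\Phi$ is built without knowing $w$, and it has $N=n^{O(\log n)}$ coordinates. Let $B$ contain all the copies of the coordinates with nonzero residual in the encoders that satisfy (a). Its size is $k=2|I|k_0k_1$.

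Deleting $\rho k$ landmarks removes all the copies of at most $2\rho k_0$ coordinates of $\mathrm{Enc}_{1-b}$, and of at most $2\rho|I|k_1$ coordinates of each $\mathrm{Enc}_{i,s_i}$. By (b), the inputs of these encoders can still be decoded. Their sum is
$$\Theta=\theta_{1-b}+\sum_{i\in I}s_i\xi_i. \tag{5}$$
So $\Theta$ is a combination of the surviving coordinates, of norm at most $4^{q_0}+|I|4^{q_1}$.

We identify finitely supported signed measures on latent vectors with Laurent polynomials. The variables are $X_a$ for $\theta_a$, $Y_i$ for $\xi_i$, and $U_r$ for the masks. Multiplication is convolution, and $\|\cdot\|$ denotes the sum of the absolute coefficients. For $i=(r,m)$, put $V_i=U_r^m$. Write $X=X_{1-b}$ and $Z=\prod_iV_i^{s_i}$.

**Lemma 2.** *There are monomials $Z_i$ in the masks, with exponents $n^{O(1)}$, such that the substitution*
$$X_b\mapsto Z,\qquad Y_i\mapsto X^{s_i}Z_i \tag{6}$$
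*does not change the image of any measure under the coordinates of $\Phi$ outside $B$.*

*Proof:* Adding $1$ to the input of an encoder that satisfies (a) has the same effect outside $B$ as adding its vector $z$ to its masks. This gives the first rule.

For the second rule, add $1$ to $\xi_i$, add $-s_i$ to $\theta_{1-b}$, and add $s_i$ to $u_i$. The inputs of the encoders that satisfy (b) do not change. The other inputs change by $0$ or $\pm1$, and their own masks reproduce this change outside $B$. Linearity completes the proof. ∎

#### 3) The correction

Let $\ell_0,\dots,\ell_{2t-1}$ be the Lagrange polynomials for the nodes $0,\dots,2t-1$, and let $H,H'$ be positive integers. Modulo $(U-1)^{2t}$, the power $U^m$ is a polynomial in $m$ of degree less than $2t$. Interpolation therefore gives
$$U^m\equiv\sum_j\ell_j(m/H)\,U^{jH}. \tag{7}$$
Define
$$\sigma(U)=U-U^{-1},\qquad \tilde\sigma(U)=\sum_j\big[\ell_j(1/H)-\ell_j(-1/H)\big]U^{jH},$$
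$$\mathrm{Lg}(U)=\frac1{H'}\sum_j\ell_j'(0)\,U^{jH'}.$$
By (7), $\sigma-\tilde\sigma=(U-1)^{2t}\kappa(U)$ for a Laurent polynomial $\kappa$. Differentiating (7) at $m=0$, with $H'$ in place of $H$, shows that $\mathrm{Lg}(U)$ agrees with the series of $\log U$ modulo $(U-1)^{2t}$. Moreover, $\|\tilde\sigma\|=O(1/H)$ and $\|\mathrm{Lg}\|=O(1/H')$, with constants that depend only on $t$.

Let $Q(U)$ be the Taylor polynomial of degree $t-1$ of $\sigma(U)/\log U$ at $U=1$. Let
$$\Gamma(U,Y)=\kappa(U)\sum_{j=t}^{2t}\binom{2t}{j}(Y-1)^j(U-Y)^{2t-j}.$$
Then $\Gamma$ is divisible by $(Y-1)^t$. By the binomial theorem, $\sigma(U)-\tilde\sigma(U)-\Gamma(U,Y)$ is divisible by $(U-Y)^t$. The correction is
$$J=\tilde\sigma(X_0)\tilde\sigma(X_1)+\sum_{a\in\{0,1\}}Q(X_a)\sum_{i\in I_a}\mathrm{Lg}(V_i)\,\Gamma(X_{1-a},Y_i).$$
It has rational coefficients, and it does not depend on $w$.

**Lemma 3.** *Let $\mathfrak m$ be the ideal generated by the $U_r-1$. After the substitution (6), $\sigma(X_0)\sigma(X_1)-J$ belongs to $\mathfrak m^t$.*

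*Proof:* We work modulo $\mathfrak m^t$. There, $\log$ is a finite series on $1+\mathfrak m$, and it turns products into sums.

If $s_i=0$, then $Y_i-1\in\mathfrak m$, so the term of index $i$ vanishes. This covers every $i\in I_{1-b}$. If $s_i=1$, then $i\in I_b$ and $X-Y_i\in\mathfrak m$, so $\Gamma(X,Y_i)\equiv\sigma(X)-\tilde\sigma(X)$. We also have
$$\sum_is_i\,\mathrm{Lg}(V_i)\equiv\log Z,\qquad Q(Z)\log Z\equiv\sigma(Z),\qquad\tilde\sigma(Z)\equiv\sigma(Z).$$
It follows that
$$J\equiv\sigma(Z)\tilde\sigma(X)+\sigma(Z)\big(\sigma(X)-\tilde\sigma(X)\big)=\sigma(Z)\sigma(X).\qquad∎$$

Let $\mu$ be the law under which the masks are independent, each being the sum of $t$ independent uniform variables on $\{0,\dots,W-1\}$.

**Lemma 4.** *Let $f\in\mathfrak m^t$. Suppose that multiplying $f$ by a monomial makes it a polynomial of total degree at most $d$ in the masks. Then $\|f\mu\|\le\|f\|\,(2d/W)^t$.*

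*Proof:* Multiplication by a monomial preserves both the norms and the ideal, so we may assume that $f$ is such a polynomial. Write each mask monomial as a product of at most $d$ factors $1+(U_r-1)$, and expand it.

The terms with fewer than $t$ factors $U_r-1$ cancel in $f$, because they form its Taylor polynomial of degree less than $t$. Group the other terms by the positions of their first $t$ such factors. Each monomial gives at most $d^t$ groups, and each group sums to a monomial times $(U_{r_1}-1)\cdots(U_{r_t}-1)$.

Each of these $t$ factors can be paired with its own uniform factor of $\mu$. The product of such a pair is $(U_r^W-1)/W$, which has norm $2/W$. ∎

#### 4) The two domains

Since $\tilde\sigma(1)=\mathrm{Lg}(1)=0$, the positive and negative parts $J^+$ and $J^-$ of $J$ have the same mass $\omega$. Define two laws on latent vectors:
$$\mathcal S=\frac{X_0X_1+X_0^{-1}X_1^{-1}+J^-}{2+\omega}\,\mu,\qquad \mathcal T=\frac{X_0X_1^{-1}+X_0^{-1}X_1+J^+}{2+\omega}\,\mu.$$
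A draw is *regular* if it comes from one of the first two terms. Under $\mathcal S$, a regular draw receives the label $y=\theta_0=\theta_1$, and any other draw receives $y=1$.

For a given $H$, choose $H'$ to be a large enough constant multiple of $|I|$ that the double sum in $J$ has norm at most $H^{-2}$. Then $\omega=O(H^{-2})$. Under $\mathcal S$, the score (5) equals $y$ on regular draws and is $O(H)$ on the others. The constants in both estimates depend only on $t$. Hence
$$\mathbb E_{\mathcal S}|y-\Theta|^p=O(H^{p-2}).$$
Since $p<2$, we can fix a constant $H$ for which this loss is at most $\epsilon$ and $\omega\le0.001$.

The coordinates of $\Phi$ on the supports of $\mathcal S$ and $\mathcal T$ are bounded by an integer $W\cdot n^{O(\log n)}$, whose second factor does not depend on $W$. Divide them by this integer. Let $P_S$ be the resulting labeled law of $\mathcal S$, and let $D'$ be the resulting unlabeled law of $\mathcal T$.

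We have
$$\mathcal S-\mathcal T=\frac{\sigma(X_0)\sigma(X_1)-J}{2+\omega}\,\mu.$$
By Lemmas 2, 3 and 4, the laws of $x_{-B}$ under $P_S$ and $D'$ are within total variation distance $\zeta\le2(2d/W)^t$. Here $d=n^{O(\log n)}$ does not depend on $W$.

Choose $W=n^{O(\log n)}$ large enough that $N\le W$, that $\zeta\le W^{1-t}$, and that the rescaled combinations giving (5) have norm at most $\Lambda:=W^2$. Then $L_p(\rho k,\Lambda)\le\epsilon$.

Finally, define $P_T$ as follows. Draw $(x_{-B},y)$ from $P_S$. Then draw $x_B$ from its law under $D'$ given $x_{-B}$, and set $x_B=0$ where this law is undefined.The target $P_T$ is an exact $k$-shift, and its marginal is within total variation distance $\zeta$ of $D'$. The reduction never samples $P_T$. It samples $P_S$ and $D'$, which it can do without $w$, in time $n^{O(\log n)}$ and with negligible error.

#### 5) Reading the bit

Let $g$ be a combination that vanishes on $B$ and equals $\Theta$. Under $P_T$, we have $y=g(x)$ with probability at least $1-\omega/2$. So the learner run on $(P_S,P_T)$ outputs $g(x)$ with probability at least $0.51-\omega/2$.

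The learner reads at most $(N\Lambda)^c\le W^{3c}$ examples. Drawing its unlabeled examples and its test point from $D'$ instead changes this probability by at most $(W^{3c}+1)\zeta\le2/W$.

With probability at least $1-\omega/2$, the test point drawn from $D'$ is regular. In that case $g(x)=\theta_{1-b}$ and $\theta_0=-\theta_1$, and the reduction knows both values. It returns the bit $a$ for which $\theta_{1-a}$ equals the learner's output. This bit is $b$ with probability at least $0.51-\omega-o(1)\ge0.505$. ∎
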